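# The price of dimension for the SPSA algorithm with two measurements under an $l_\rho$ Lyapunov condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SPSA algorithm with two exact measurements is studied on smooth functions of $q$ variables that admit the Lyapunov function $\|x-\theta_\star\|_\rho^\rho$, $1<\rho<2$. At a fixed condition number $\kappa$, perturbing one random coordinate at a time halves the error in $O(q)$ iterations. For Bernoulli, Gaussian and spherical perturbations and large fixed $\kappa$, the worst-case number of iterations is shown to be $q^{2/\rho-\Theta(1/\kappa)}$, with an exponent that can be arbitrarily close to $2$. The lower bound holds for all preassigned gains below the mean-square stability limit, when the trial steps are at most of the size of the initial error. Under the same size restrictions, a smaller superlinear bound is proved for adaptive gains.

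**Key–Words:** SPSA, Finite differences, Lyapunov function, Dimension dependence, Lower bounds

## 1 Introduction

Finite differences need a number of measurements proportional to the dimension $q$ to estimate a gradient. Simultaneous perturbation stochastic approximation (SPSA) [1] needs only two, but it has to take shorter steps. In the standard smooth problems without noise, the shorter steps cost at most a factor of order $q$. So SPSA is no worse in order than finite differences.

This paper shows that the comparison can fail by almost another factor of $q$, on a class of functions that was introduced for the analysis of SPSA itself.

### 1.1 Previous Experience

Granichin and Vakhitov [2] analyzed SPSA with the Lyapunov function $\|x-\theta_\star\|_\rho^\rho$, $1<\rho\le2$, in order to admit noise with only $\rho$ moments. Their assumptions define a class of possibly nonconvex functions for each $\rho$. We ask whether, on this class, it matters that all coordinates are perturbed simultaneously.

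For $\rho=2$ it does not change the order in $q$. The assumptions then imply the Polyak–Łojasiewicz inequality with a dimension-free constant [3], and the analysis of Nesterov and Spokoiny [4] gives the usual factor $q$. Bernoulli perturbations are even optimal in an asymptotic sense [5]. Berahas et al. [6] and Scheinberg [7] question the benefit of randomization, using the accuracy of gradient estimates and experiments. For other norms, related conditions were studied for stochastic gradient methods by Wang et al. [8] and for deterministic iterations by Davydov et al. [9]. We know of no earlier superlinear lower bound for SPSA on a smooth noise-free class where gradient descent has a dimension-free linear rate.

Our example adapts two ideas from first-order lower bounds: chains in which one variable releases the next [10, 11], and long descent paths [12]. The additional ingredient is a feedback. A slow descent in a few coordinates makes SPSA shake all the others, and this shaking keeps the chain locked.

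Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, and Section 5 proves them.

## 2 The Problem Statement and Main Assumptions

A differentiable function $f:\mathbb R^q\to\mathbb R$ with minimum point $\theta_\star$ is measured exactly. This is the simplest case of the observation model of [2].

Fix $\rho\in(1,2)$ and put
$$\rho'=\frac{\rho}{\rho-1},\qquad a=\frac2\rho-1\in(0,1),\qquad V(x)=\|x-\theta_\star\|_\rho^\rho .$$
The Euclidean norm is $|\cdot|$, so that $|x|\le\|x\|_\rho\le q^{a/2}|x|$. We use the assumptions of [2], with the first constant rescaled by $\rho$.

**A.1** $\langle\nabla V(x),\nabla f(x)\rangle\ge\rho\mu V(x)$ for all $x$, where $\mu>0$.

**A.2** $\|\nabla f(x)-\nabla f(y)\|_{\rho'}\le M\|x-y\|_{\rho'}$ for all $x,y$.

The condition number is $\kappa=M/\mu$.

## 3 Algorithm

Given independent random vectors $\Delta_n$, gains $\alpha_n\ge0$ and widths $\beta_n>0$, the estimates are
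$$\hat\theta_n=\hat\theta_{n-1}-\alpha_n\Delta_nD_n,\qquad
D_n=\frac{f(\hat\theta_{n-1}+\beta_n\Delta_n)-f(\hat\theta_{n-1}-\beta_n\Delta_n)}{2\beta_n}.\tag{1}$$
A sequence is *predictable* if its $n$-th term is determined by $\Delta_1,\dots,\Delta_{n-1}$. The gains and widths are always assumed predictable. We write $\mathrm E_n$ for the expectation given $\Delta_1,\dots,\Delta_{n-1}$.

We compare two kinds of perturbation, both with $\mathrm E\Delta_n\Delta_n^{\mathsf T}=I$. A *coordinate* perturbation is $\sqrt q$ times a uniformly chosen basis vector. A *simultaneous* perturbation satisfies the following condition with a constant $B\ge1$.

**A.3** For every unit vector $b$, every index $i$ and every $t>0$,
$$\mathrm E\langle b,\Delta_n\rangle^2=1,\qquad \mathrm P\{|\langle b,\Delta_n\rangle|>t\}\le2e^{-t^2/B},\qquad \mathrm E\big(\Delta_n^{(i)}\langle b,\Delta_n\rangle\big)^2\ge1/B .$$

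A.3 holds, with $B$ independent of $q$, for independent uniformly bounded components with mean zero and variance one. It also holds for standard Gaussian vectors and for the uniform law on the sphere of radius $\sqrt q$. The last expectation is at least $1$ in the first two cases and at least $q/(q+2)$ in the third.

## 4 Convergence

Denote $A=\kappa^2q^a$ and $\Lambda=A^{\kappa/(\kappa+1)}$.

**Theorem 1.** *Let A.1 and A.2 hold, and let $\beta_n=\beta$.*

*1) For coordinate perturbations and $\alpha_n=\mu/(2qM^2)$,*
$$\mathrm EV(\hat\theta_n)\le \exp\Big(-\frac n{4\kappa^2q}\Big)V(\hat\theta_0)+\big(\kappa\beta q^{1/2+1/\rho}\big)^\rho .$$

*2) Under A.3, for $\alpha_n=1/(16B^2qM)$,*
$$\mathrm E\|\hat\theta_n-\theta_\star\|_\rho^2\le A\exp\Big(-\frac n{32B^2\kappa q\Lambda}\Big)\|\hat\theta_0-\theta_\star\|_\rho^2+C'\beta^2,$$
*where $C'$ depends only on $q,\rho,\mu,M,B$. If $f$ is convex, $\Lambda$ can be replaced by $1+\ln A$.*

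The main result is that the extra power of $q$ in part 2 is real.

**Theorem 2.** *For every $B$ there is $C=C(B)$ with the following property. Fix $\rho\in(1,2)$ and $\mu,M$ with $\kappa\ge2C$. Let A.3 hold, and let*
$$\alpha_n\le\frac2{qM},\qquad \beta_n\le q^{-1/\rho}.\tag{2}$$
*Then, for some $c=c(\rho,\kappa,B)>0$ and all large $q$:*

*1) For every deterministic sequence $\{\alpha_n\}$ obeying (2) there is $f\in C^\infty$ satisfying A.1 and A.2, with $\|\hat\theta_0-\theta_\star\|_\rho=1$, such that*
$$\mathrm P\big\{\|\hat\theta_n-\theta_\star\|_\rho\ge4/5\ \text{ for all }n\le N\big\}=1-o(1),\tag{3}$$
*where $N\ge c\,q^{1+a(1-C/\kappa)}/\ln^4q$.*

*2) There is a single such $f$ for which (3) holds for every choice of predictable gains and widths obeying (2), with $N\ge c\,q^{1+a(1-C/\kappa)/2}/\ln^2q$.*

*The term $o(1)$ refers to $q\to\infty$. It is uniform in the gains, the widths and the laws of the perturbations.*

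**Remark 1.** Let $n_\star$ be the least number of iterations in which some deterministic gains and widths obeying (2) halve a unit initial error, with probability at least $1/2$, for every $f$ in the class. Under A.3 and for $\kappa\ge2C$, the two theorems give
$$\frac2\rho-\frac{Ca}\kappa\ \le\ \liminf_{q\to\infty}\frac{\ln n_\star}{\ln q}\ \le\ \limsup_{q\to\infty}\frac{\ln n_\star}{\ln q}\ \le\ \frac2\rho-\frac a{\kappa+1}.$$
For coordinate perturbations $n_\star=O(\kappa^2q)$.

**Remark 2.** For all the laws listed after A.3, $\mathrm E|\Delta_n|^2\langle b,\Delta_n\rangle^2\ge q$. Hence any step with $\alpha_n>2/(qM)$ increases the mean-square error already for $f=M|x-\theta_\star|^2/2$. The second condition in (2) says that a Bernoulli trial step is no longer in $l_\rho$ than the initial error.

## 5 Proof

### 5.1 Proof of Theorem 1

The Hessian of a mollification of $f$ is symmetric and has $l_{\rho'}$ operator norm at most $M$. By duality its $l_\rho$ norm is at most $M$. So is its Euclidean norm, which equals its spectral radius. Thus $\nabla f$ is $M$-Lipschitz in all three norms. With A.1 and Hölder's inequality, this gives
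$$\mu\|x-\theta_\star\|_\rho\le\|\nabla f(x)\|_\rho\le M\|x-\theta_\star\|_\rho.\tag{4}$$
Let $x(t)$ be the gradient flow started at $x$. By A.1,
$$\|x(t)-\theta_\star\|_\rho\le e^{-\mu t}\|x-\theta_\star\|_\rho.\tag{5}$$

*Part 1.* We compare a gradient step with the flow, as in [9, Lemma 19]. Put $t_0=\mu/(2M^2)$ and $\gamma=1/(4\kappa^2)$. By (4) and (5), the flow has $l_\rho$ speed at most $M\|x-\theta_\star\|_\rho$. Therefore
$$\|x-t_0\nabla f(x)-\theta_\star\|_\rho\le\big(e^{-\mu t_0}+\tfrac12M^2t_0^2\big)\|x-\theta_\star\|_\rho\le(1-\gamma)\|x-\theta_\star\|_\rho .$$

A step of (1) from $x$ replaces one random coordinate by that of $x'=x-t_0(\nabla f(x)+r)$, where $|r^{(i)}|\le M\beta\sqrt q/2$. Convexity of $t^\rho$ gives
$$V(x')\le(1-\gamma)V(x)+\gamma\big(\kappa\beta q^{1/2+1/\rho}\big)^\rho.$$
Since $V$ is a sum over coordinates, its expected new value is $(1-1/q)V(x)+V(x')/q$. Iteration proves part 1.

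*Part 2.* Gronwall's inequality, (4) and (5) give
$$|\nabla f(x(t))|^2\le\min\{e^{2Mt},Ae^{-2\mu t}\}\,|\nabla f(x)|^2.$$
Splitting the integral at $t=\ln A/(2M+2\mu)$, we obtain
$$f(x)-f(\theta_\star)=\int_0^\infty|\nabla f(x(t))|^2dt\le\frac\Lambda\mu|\nabla f(x)|^2.\tag{6}$$
For convex $f$ the gradient norm does not increase along the flow. Then $e^{2Mt}$ can be replaced by $1$, and $\Lambda$ by $1+\ln A$.

A.3 implies $\mathrm E\langle b,\Delta\rangle^4\le4B^2$, and hence $\mathrm E|\Delta|^2\langle b,\Delta\rangle^2\le4B^2q$, for unit $b$. Let $\varphi$ have an $L$-Lipschitz gradient in the Euclidean norm. For $g=\nabla\varphi(x)$ and $D=\langle g,\Delta\rangle+r$,
$$\varphi(x-\alpha\Delta D)\le\varphi(x)-\tfrac34\alpha\langle g,\Delta\rangle^2+\alpha r^2+\alpha^2L|\Delta|^2\big(\langle g,\Delta\rangle^2+r^2\big).$$
If $\alpha\le1/(16B^2qL)$, it follows that
$$\mathrm E\varphi(x-\alpha\Delta D)\le\varphi(x)-\frac\alpha2|g|^2+\alpha\,\mathrm E\{(1+|\Delta|^2/q)r^2\}.\tag{7}$$

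Apply (7) to $f$, with $|r|\le M\beta|\Delta|^2/2$, use (6), and iterate. Part 2 then follows from
$$\frac{\mu^2}{2Mq^a}\|x-\theta_\star\|_\rho^2\le\frac{|\nabla f(x)|^2}{2M}\le f(x)-f(\theta_\star)\le\frac M2\|x-\theta_\star\|_\rho^2.\qquad\square$$

### 5.2 A chain that satisfies A.1 and A.2

The rest of Section 5 proves Theorem 2. Constants in $O(\cdot)$ may depend on $\rho,\kappa,B$ unless they are called absolute, and $q$ is large.

For $0<\varepsilon\le1/2$ we construct $f=f_0+U$ with $\theta_\star=0$. It will satisfy A.1 with $\mu_0=\varepsilon/2100$ and A.2 with an absolute constant $M_1$. Take
$$M_0=\max\{M_1,32B^2\},\qquad C=2100M_0,\qquad\varepsilon=C/\kappa,$$
so that $M_0/\mu_0=\kappa$. By translating and rescaling $x$ and $f$, it suffices to work with these constants and any convenient initial point $x_0\neq0$. Condition (2) then implies
$$\alpha_n\le\frac1{16B^2q},\qquad\beta_n\le q^{-1/\rho}\|x_0\|_\rho.\tag{8}$$

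**Blocks.** Put $d=2\lceil\log_2q\rceil$, $H=400$, $\ell=\lfloor2^{1/a}\rfloor\ge2$ and $\lambda=\ell^a\in[4/3,2]$. Define
$$q_k=d\ell^k,\qquad h_k=H\ell^{-k/\rho}\lambda^{\varepsilon k/2},$$
$$W_k=q_kh_k^2=dH^2\lambda^{-(1-\varepsilon)k},\qquad m_k=q_kh_k^\rho=dH^\rho\lambda^{\varepsilon\rho k/2}.$$
As $k$ grows, a block of $q_k$ coordinates equal to $h_k$ becomes smaller in $l_2$ but larger in $l_\rho$.

Let $K$ be the largest index with $q_K\le q/2$. Choose disjoint sets of coordinates $I_0,\dots,I_K$ of sizes $q_0,\dots,q_K$. Write
$$h=h_K,\qquad G_0=h\sqrt q,\qquad\omega=\frac1{qh}.$$
Since $h^2=H^2(d/q_K)^{1+a(1-\varepsilon)}$ and $q_K>q/(2\ell)$,
$$q^{-1-a}\le h^2=O\big(d^2q^{-1-a(1-\varepsilon)}\big).\tag{9}$$
Thus $G_0$ and $\omega$ are bounded by negative powers of $q$, and $W_K$ is of order $G_0^2$.

**The function $f_0$.** Let $\delta=1/200$. Fix the following smooth functions:

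- $\zeta$ has values in $[0,1]$, equals $1$ on $[1-\delta,1+\delta]$, and vanishes outside $[1-2\delta,1+2\delta]$.
- $\chi(t)=\int_0^ts\zeta(s)\,ds$, so that $0\le\chi\le1/50$.
- $\eta$ equals $0$ for $t\le1/4$ and $1$ for $t\ge3/4$, with $0\le\eta'\le3$.
- $\psi(t)=\sqrt{1+t^2}-1$, so that $|t|-1\le\psi(t)\le|t|$ and $|\psi'|\le1$.

For $0<k<K$ let $z_k$ be the mean of $x^{(i)}/h_k$ over $I_k$, and let $X_k=\chi(z_k)$. At the two ends of the chain put
$$X_0=\frac1d\sum_{i\in I_0}\chi(x^{(i)}/H),\qquad z_K=\frac1{q_K}\sum_{i\in I_K}\psi(x^{(i)}/h).$$
The statistic $z_K$ measures the shaking of the last block. Define
$$f_0(x)=\frac{|x|^2}2-\sum_{k=0}^{K-1}W_kX_k\,\eta(z_{k+1}).$$

**Lemma 1.** *The function $f_0$ satisfies A.2 with an absolute constant, and A.1 with $\mu=\varepsilon/2018$.*

*Proof.* The factors $X_k$ and $\eta(z_k)$ are bounded and depend only on block $k$. With absolute constants, their first partial derivatives are $O((q_kW_k)^{-1/2})$. Their second partial derivatives are $O((q_kW_k)^{-1})$, plus $O(1/W_k)$ on the diagonal. Also $1\le W_k/W_{k+1}\le2$.

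So $\nabla^2f_0$ is a bounded diagonal matrix plus a block tridiagonal matrix whose $(k,l)$ block has entries $O((q_kq_l)^{-1/2})$. Up to an absolute factor, the $l_{\rho'}$ norm of such a block is at most
$$q_k^{1/\rho'}q_l^{1/\rho}(q_kq_l)^{-1/2}=(q_l/q_k)^{a/2}\le\sqrt2 .$$
Summing over the three block diagonals proves A.2.

For A.1 write
$$V_k=\sum_{i\in I_k}|x^{(i)}|^\rho=m_kp_k^\rho,\qquad S_k=\sum_{i\in I_k}\operatorname{sign}(x^{(i)})|x^{(i)}|^{\rho-1}\partial_if_0 .$$
This defines $p_k\ge0$, and $z_k\le p_k$ for $k\ge1$. Call block $k$ *weak* if $S_k<V_k/2$.

For $0<k<K$ and $i\in I_k$ we have $\partial_if_0=x^{(i)}-h_kc_k$, where
$$c_k=\chi'(z_k)\eta(z_{k+1})+\frac{W_{k-1}}{W_k}X_{k-1}\eta'(z_k).$$
The second term is less than $1/8$. If it is nonzero, then $1/4<z_k<3/4$, so it is at most $p_k/2$ and the first term vanishes. The first term is at most $\min\{p_k,1+2\delta\}$. By Hölder's inequality,
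$$S_k\ge m_kp_k^{\rho-1}(p_k-c_k)\ge0.$$
Hence a weak block has $z_{k+1}>1/4$ and $p_k<3$.

On $I_K$ we have $\partial_if_0=x^{(i)}-hc_K\psi'(x^{(i)}/h)$, where $c_K$ consists of the second term only. The same estimate shows that block $K$ is never weak.

On $I_0$ we have $\partial_if_0=x^{(i)}\big(1-\zeta(x^{(i)}/H)\eta(z_1)\big)$. Therefore $S_0\ge\max\{0,\,V_0-2m_0\eta(z_1)\}$.

In all cases, a weak block $k$ satisfies $V_k\le9m_k$ and $V_{k+1}\ge m_{k+1}/16$. Each maximal run of weak blocks is followed by a block $l$ that is not weak. The sum of $V_k$ over the run is at most
$$\frac{9m_l}{\lambda^{\varepsilon\rho/2}-1}\le\frac{63m_l}\varepsilon\le\frac{1008V_l}\varepsilon .$$
Consequently $\sum V_k\le(2018/\varepsilon)\sum S_k$. Outside the blocks $\partial_if_0=x^{(i)}$, so A.1 follows. $\square$

Let $\Omega$ be the set defined by
$$|x^{(i)}-H|\le2\ \ (i\in I_0),\qquad|z_k-1|\le\delta\ \ (0<k<K),\qquad z_K\ge1 .$$
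Let $\Pi$ be the orthogonal projection that sets block $0$ to zero and subtracts its mean from each block $0<k<K$. Then
$$f_0(x)=\tfrac12|\Pi x|^2+\text{const}\quad\text{on }\Omega.\tag{10}$$
In particular, $f_0$ is flat in the coordinates $I_0$ on $\Omega$. We place a long descending track in this flat region.

### 5.3 The track

**The slope.** Put $t_n=\alpha_1+\dots+\alpha_n$. A constant $A_0=A_0(B)$ will be fixed in Step 3 below.

For part 1 of the theorem, let $N=\lfloor(dh)^{-2}\rfloor$. Let $\nu_j$ be the number of steps $n\le N$ with $t_{n-1}\in[j,j+1)$, and call such a step *short* if $\alpha_n<1/(50\nu_j)$. Define $G>0$ by
$$G(t)^2=h^2\Big(q+A_0\sum_j\frac{\nu_j}{1+(t-j)^2/d^2}\Big).$$

For part 2, let $N=\lfloor\sqrt q/(dh)\rfloor$ and $G^2=h^2(q+A_0N)$. Call a step *short* if $\alpha_n<1/(50N)$. Here $G$ does not depend on the gains.

By (9), both values of $N$ are as large as claimed. Put $T=N/q\ge t_N$. In both cases the definitions give $N\le h^{-2}\le q^2$, $T\le q\omega^2=G_0^{-2}$, and
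$$G_0\le G=O(1/d),\qquad|G'|+|G''|=O(G/d),\qquad\int_0^TG^2=O(1/d).\tag{11}$$
They also give the following two properties.

**(a)** If step $n$ is not short and $|t-t_{n-1}|\le1$, then $\alpha_nG(t)^2\ge A_0h^2/100$.

**(b)** In any run of consecutive steps with total gain $L$, the short steps have total gain at most $(L+2)/50$.

**The curve.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and let
$$\Gamma(s)=\big(\exp(\mathrm i\vartheta2^{-j}s)\big)_{0\le j<d/2},$$
where $\vartheta\le1$ is chosen so that $|\Gamma'|=1$. The period is at least $\pi q$, and all derivatives of $\Gamma$ have norm at most $1$.

Consider two parameters at circular distance $l$. If $\vartheta l\le\pi$, their chord is at least $2l/\pi$. Otherwise some component turns through an angle in $(\pi/2,\pi]$, and the chord is at least $\sqrt2$.

It follows that a point $u$ at distance less than $1/5$ from the curve has a unique nearest point $\Gamma(s(u))$. Indeed, two nearest points would have parameters within $\pi/5$ of each other. Between them $|u-\Gamma(s)|<1$, which makes $|u-\Gamma(s)|^2$ strictly convex in $s$.

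Put $\xi(u)=u-\Gamma(s(u))$. The implicit function theorem gives
$$\nabla s=\frac{\Gamma'(s)}{1-\langle\xi,\Gamma''(s)\rangle},\qquad\nabla\tfrac12|\xi|^2=\xi\perp\nabla s .$$
Differentiating again shows that the derivatives of $s$ and $\xi$ of orders one to three have Euclidean operator norms bounded by absolute constants.

**The potential.** Let $\sigma(t)=\int_0^tG$ and $s_1=\sigma(T)$. Since $s_1=o(q)$, the interval $[-2,s_1+2]$ fits within one period. Define $\Phi$ by $\Phi(\sigma(t))=-\int_0^tG^2$. Then
$$\Phi'=-G,\qquad\Phi''=-G'/G,\qquad\Phi'''=-(G'/G)'/G,$$
with the right sides evaluated at $t=\sigma^{-1}(s)$.

Let $u=(x^{(i)}-H)_{i\in I_0}$. Define $U(x)$ as
$$\Phi(s(u))+\frac{|\xi(u)|^2}{2d}$$
multiplied by two smooth cutoffs with bounded derivatives. The first, in $s$, equals $1$ on $[-1,s_1+1]$ and vanishes outside $[-2,s_1+2]$. The second, in $|\xi|^2$, equals $1$ for $|\xi|\le1/10$ and vanishes for $|\xi|\ge1/6$. Extend $U$ by zero. By (11), in Euclidean operator norms,
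$$U,\ \nabla U,\ \nabla^2U=O(1/d),\qquad\nabla^3U=O(1/G_0).\tag{12}$$

As $U$ depends on $d$ variables, its Hessian has norm $O(d^{-1/2})$ in $l_\rho$ and in $l_{\rho'}$. Also $\nabla U(0)=0$. By Lemma 1 and Hölder's inequality, $f=f_0+U$ satisfies A.1 and A.2 with the announced constants for large $q$.

**The initial point.** Let $x_0$ have $u=\Gamma(0)$. Its coordinates equal $h_k$ on $I_k$ for $0<k<K$, equal $10h$ on $I_K$, and vanish outside the blocks. Then $\|x_0\|_\rho^\rho=O(m_K)=O(qh^\rho)$, so (8) gives $\beta_n=O(h)$.

### 5.4 The estimates stay in $\Omega$

Let $x_n$ be the iterates of (1), started at $x_0$, for the function
$$\tilde f(x)=\tfrac12|\Pi x|^2+U(x).$$
We show that, with probability $1-o(1)$, all measurement points up to step $N$ lie in $\Omega$. By (10), on this event the $x_n$ are also the iterates for $f$.

**Step 1: fluctuations.** Write $g_n=\nabla\tilde f(x_{n-1})$ and $D_n=\langle g_n,\Delta_n\rangle+r_n$. Let $\Delta_n^0$ be the restriction of $\Delta_n$ to $I_0$. Central differences are exact for quadratics, so (12) gives
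$$|r_n|=O\big(h^2|\Delta_n^0|^3/G_0\big)=O\big(G_0|\Delta_n^0|^3/q\big).\tag{13}$$
Thus $(\mathrm E_nr_n^4)^{1/4}\le\bar r$ for a number $\bar r=O(d^{3/2}G_0/q)$, and
$$T\bar r=O(d^{3/2}\omega/\sqrt q)=o(q^{-1/2}).$$

The gradient of $\tilde f$ is $1$-Lipschitz, and $\tilde f(x_0)-\inf\tilde f\le50W_K+O(1/d)=o(1)$. Summing (7) yields $\mathrm E\sum_{n\le N}\alpha_n|g_n|^2\le1$. Therefore
$$\mathrm E\sum_{n\le N}\alpha_n^2|g_n|^2\le\frac1q,\qquad\mathrm E\sum_{n\le N}|u_n-u_{n-1}|^2=O(d/q).\tag{14}$$

For predictable vectors $b_n$ with $|b_n|\le1$, put
$$Z(b)=\max_{m\le N}\Big|\sum_{n\le m}\langle b_n,\,x_n-x_{n-1}+\alpha_ng_n\rangle\Big| .$$
The $n$-th summand is $-\alpha_nr_n\langle b_n,\Delta_n\rangle$ plus a martingale difference with conditional variance at most $4B^2\alpha_n^2|g_n|^2$. Doob's inequality, (14) and the bound on $T\bar r$ give $\mathrm EZ(b)=O(q^{-1/2})$.

We will use $K+2=O(d)$ sequences $b$. By Markov's inequality, A.3 and a union bound, the following hold with probability $1-o(1)$ for all these sequences, all $i$ and all $n\le N$:
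$$Z(b)\le\frac{d^2}{\sqrt q},\qquad\sum_{n\le N}|u_n-u_{n-1}|^2\le\frac{d^2}q,\qquad|\langle b_n,\Delta_n\rangle|\le d,\qquad|\Delta_n^{(i)}|\le d.\tag{15}$$
From now on we work on this event.

The first $K$ sequences are $b_n=\sqrt{W_k}\,\nabla z_k(x_{n-1})$, $1\le k\le K$. For $k<K$ the function $z_k$ is linear and $\langle\nabla z_k,g_n\rangle=0$. Hence
$$|z_k(x_n)-1|\le\frac{d^2}{\sqrt{qW_k}}=O(d^2\omega)=o(1),\qquad0<k<K.\tag{16}$$

**Step 2: motion along the track.** Let $\tau(u)=\sigma^{-1}(s(u))$, and write $\xi_n=\xi(u_n)$, $\tau_n=\tau(u_n)$. Define the *core* of the track by
$$|\xi|\le d^4/\sqrt q,\qquad-1\le\tau\le T+1.$$
On the core $\nabla U=-G(\tau)\nabla s+\xi/d$ and $\nabla\tau=\nabla s/G(\tau)$. Consequently
$$\langle\xi,\nabla U\rangle=|\xi|^2/d,\qquad\langle\nabla\tau,\nabla U\rangle=-1+O(|\xi|).$$
By (15), a step that starts in the core stays where both cutoffs equal $1$. In that region $\nabla^2\tau=O(G_0^{-2})$.

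The last two sequences are $b_n=\sqrt q\,d^{-4}\xi_{n-1}$ and $b_n=G_0\nabla\tau(u_{n-1})/2$. Both are set to zero when $u_{n-1}$ is outside the core.

Suppose that $u_0,\dots,u_{m-1}$ lie in the core. Taylor's formula for $|\xi|^2/2$ and (15) give
$$\frac{|\xi_m|^2}2+\frac1d\sum_{n\le m}\alpha_n|\xi_{n-1}|^2\le\frac{d^6}q+O\Big(\frac{d^2}q\Big)\le\frac{2d^6}q .$$
So $|\xi_m|\le2d^3/\sqrt q$. By the Cauchy–Schwarz inequality,
$$\sum_{n\le m}\alpha_n|\xi_{n-1}|\le(2Td^7/q)^{1/2}=O(d^4\omega).$$
Taylor's formula for $\tau$ now gives
$$|\tau_m-t_m|=O\Big(d^4\omega+\frac{d^2}{\sqrt q\,G_0}+\frac{d^2}{qG_0^2}\Big)=O(d^4\omega)=o(1).$$
Thus $u_m$ also lies in the core. By induction, for all $n\le N$ the point $u_n$ lies in the core, and
$$|\tau_{n-1}-t_{n-1}|\le1,\qquad|g_n|\ge G(\tau_{n-1})/2.\tag{17}$$

**Step 3: the last block keeps shaking.** Put $y_n=z_K(x_n)$, so that $y_0=\sqrt{101}-1>9$. We prove that $y_n\ge8$ for all $n\le N$.

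By A.3 and the Paley–Zygmund inequality, there is $c_0=c_0(B)>0$ such that
$$\mathrm P\{|\Delta_n^{(i)}\langle b,\Delta_n\rangle|\ge4c_0\}\ge2c_0$$
for all $i$ and all unit $b$. With $c_1=\psi''(21)/2$, we also have
$$\psi(t+v)\ge\psi(t)+\psi'(t)v+c_1\min\{v^2,1\}\mathbf 1\{|t|\le20\}.\tag{18}$$
Fix $A_0=2000/(c_1c_0^3)$.

For a short step put $J_n=0$. For any other step, let $J_n$ be the fraction of indices $i\in I_K$ such that
$$|x_{n-1}^{(i)}|\le20h\qquad\text{and}\qquad|\Delta_n^{(i)}\langle g_n,\Delta_n\rangle|\ge4c_0|g_n| .$$
If $y_{n-1}\le9$, at least half of the indices satisfy the first condition. In that case $\mathrm E_nJ_n\ge c_0$ unless the step is short.

The martingale $\sum\alpha_n(J_n-\mathrm E_nJ_n)$ has variance at most $N/q^2\le\omega^2$. After discarding another event of probability $o(1)$, all its partial sums are at most $\sqrt\omega$ in absolute value.

For an index counted in $J_n$, relations (13), (15) and (17) give $|\Delta_n^{(i)}D_n|\ge c_0G(\tau_{n-1})$. By property (a), the increment $v$ of $x^{(i)}/h$ then satisfies $v^2\ge c_0^2A_0\alpha_n/100$. This lower bound is less than $1$ for large $q$.

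On $I_K$ the vector $g_n$ coincides with $x_{n-1}$, so $\langle\nabla z_K(x_{n-1}),g_n\rangle\le y_{n-1}+1$. Averaging (18) over $I_K$, we obtain
$$y_n-y_{n-1}\ge-\alpha_n(y_{n-1}+1)+\frac{20}{c_0}\alpha_nJ_n+\langle\nabla z_K(x_{n-1}),\,x_n-x_{n-1}+\alpha_ng_n\rangle.\tag{19}$$
By (15), the last term sums to $O(d^2\omega)$ over any run of steps.

Suppose that $y_n\le9$. Choose $m\le n$ with $y_{m-1}>9$ and $y_m,\dots,y_n\le9$. By (19), $y_m\ge9-o(1)$. Put $L=t_n-t_m$. Summing (19) over the steps $m+1,\dots,n$ and using property (b) gives
$$y_n-y_m\ge-10L+20\Big(L-\frac{L+2}{50}\Big)-o(1)\ge-\frac45-o(1).$$
All error terms are uniform in $m$ and $n$. Hence $y_n\ge8$.

**Step 4: the measurement points.** Consider $x_{n-1}\pm\beta_n\Delta_n$. By Step 2 and (15), its coordinates in $I_0$ are within $1+o(1)$ of $H$.

For $0<k<K$, the trial step changes $z_k$ by at most $\beta_nd/\sqrt{W_k}=O(d/\sqrt q)$. By convexity of $z_K$, it decreases $z_K$ by at most $O(d/\sqrt q)$. Together with (16) and Step 3, this puts all measurement points in $\Omega$. Hence $x_n=\hat\theta_n$ for $n\le N$.

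Finally, compare $x_n$ with $x_0$ block by block:

- On $I_0$ the coordinates are at least $H-2$, and initially they were at most $H+1$.
- For $0<k<K$ we have $p_k\ge z_k\ge1-\delta$, and initially $p_k=1$.
- On $I_K$ we have $p_K\ge y_n\ge8$, and initially $p_K=10$.

Therefore $\|x_n\|_\rho\ge\frac45\|x_0\|_\rho$ for all $n\le N$. Both parts of Theorem 2 are proved. $\square$

## 6 Conclusions

For $\rho<2$, the choice of perturbation changes the exponent of the dimension, even with exact measurements and the same second moments. Coordinate perturbations give the exponent $1$. For large $\kappa$, simultaneous perturbations with preassigned gains obeying (2) give $2/\rho-\Theta(a/\kappa)$. The effect needs nonconvexity, since for convex functions Theorem 1 gives the exponent $1$ in both cases.

Two questions remain open. For adaptive gains, the lower exponent proved here tends to $1/2+1/\rho$ as $\kappa\to\infty$, while the upper one tends to $2/\rho$. We also do not know whether schedules that violate (2), for example by occasional unstable steps, can do better.
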